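\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{candidatedefinition}{Candidate Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Dispensable Actions in Imperfect-Information Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Removing a dominated action is safe: every Nash equilibrium of the smaller game extends to the original game. We ask which other removals are safe in two-player perfect-recall games. We define \emph{dispensable} sets of actions and show that they are exactly the sets whose removal from one decision point can be certified as safe using only the acting player's payoffs below that point. A single action can be tested in polynomial time if the player does not move again after it. Testing an action for all private hands at once is coNP-complete, already for a minimum raise added to ``All In or Fold'' poker with an arbitrary table of winning probabilities. We then determine the cost of removing bets that are not dispensable. In poker with independent hands, a fixed strict ranking, and pot-fraction bets that the stacks always cover, the best menu of $k$ opening sizes has worst-case cost exactly $\sin^2\frac{\pi}{4k+4}$ times the pot. In the same model, keeping $k$ sizes at every decision costs $O(D/k^2)$ times the pot when each player has at most $D\le k^2$ opportunities to raise.
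\end{abstract}

\section{Introduction}
\label{se:intro}

An action at an information set is \emph{dominated}, in the sense of Ganzfried~\cite{G25}, if a fixed distribution over the other actions there does at least as well under every strategy profile that reaches the information set, with suitable strictness. Ganzfried proved that removing such an action is \emph{safe}, meaning that each Nash equilibrium of the reduced game extends to one of the original game. For two-player perfect-recall games he gave a polynomial-time test at information sets after which the acting player does not move again, and he used it to shrink ``All In or Fold'' poker. A related notion was studied earlier by Gibson~\cite{Gibson}.

It is natural to ask for the converse. Dominance looks only at the tree, the chance probabilities, and the acting player's payoffs below the decision. Which removals can be certified as safe from these data? In a bimatrix game the answer is essentially dominance again: by the minimax theorem, a row can be deleted safely for all payoffs of the column player exactly when a mixture of the other rows is always at least as good. In a tree, however, deleting an action can also delete information sets of the opponent, and an extension is free to choose the opponent's play there. The proof in~\cite{G25} makes this choice arbitrarily. Making it well allows us to remove undominated actions, and even entire bet sizes.

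We answer the question for two-player perfect-recall games (Theorem~\ref{th:exact}) and call the resulting sets of actions dispensable. One linear program tests a single action after which the acting player does not move again (Theorem~\ref{th:lp}). It accepts every action accepted by the test of~\cite{G25}, and others as well. For sets of actions the problem is coNP-complete, even if each player moves at most once (Theorem~\ref{th:hard}).

The definition also assigns a cost to every removal, and we compute its worst case for bet sizes. Suppose that hands are independent and have a fixed ranking without ties, and that bets are fractions of the pot which the stacks always cover. Re-raises and several betting rounds are allowed. We find the exact worst-case cost of every menu of opening sizes, and the unique best menu of $k$ sizes (Theorem~\ref{th:opening}). Seven sizes cost less than 1\% of the pot, whatever the hand distributions and however large the omitted bets. Theorem~\ref{th:all} gives a bound of order $D/k^2$ when every decision is restricted and each player has at most $D\le k^2$ opportunities to raise. With arbitrary deals and winning probabilities the rate in $k$ is only $1/k$, already for games with one raise (Theorem~\ref{th:general}).

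Several ingredients come from earlier work. Safe subgame solving~\cite{BJB,BS} answers an omitted action by trying to hold each opposing hand to its value against one given strategy; our definition asks that this be possible for every strategy. The duality between payoff vectors and priors in Proposition~\ref{pr:value} is classical in games of incomplete information~\cite{AM,PZ}, and our reduction is modeled on the hardness of zonotope containment~\cite{KA}. Lossless abstraction~\cite{GiS} is a different reduction, which merges signals. The general bounds of Kroer and Sandholm~\cite{KS15,KS18} charge for the payoff difference between an action and its representative, so for bet sizes they are of first order in the spacing and grow with the stakes. Calling frequencies inversely proportional to the pot plus the bet are familiar from solved poker models~\cite{Newman,CA,Spears}. Ganzfried and Sandholm~\cite{GaS} derived their pseudo-harmonic mapping between bet sizes from such a model. The proof of Theorem~\ref{th:all} applies their weights after a new step that discards excess calls. To our knowledge this is the first second-order guarantee for those weights that holds for arbitrary hand distributions.

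\section{Extensive-form games}
\label{se:efg}

Throughout, $G$ is a finite two-player extensive-form game with chance moves and perfect recall. We use the sequence form~\cite{KMS}: a player's strategies are represented by a polytope of \emph{realization plans} with a description of linear size, and expected payoffs are bilinear in the two plans. The player whose actions are removed is called player~1. We write $t^+=\max(t,0)$.

A \emph{decision point} is a list $I_1,\dots,I_n$ of information sets of player~1 such that no path meets two of them and some pure strategy takes all of player~1's actions leading to each of them. A single information set is a decision point. So is a betting history in poker, with one information set for each private hand.

Let $C_h$ be a nonempty proper subset of the actions at $I_h$, and let $C=\bigcup_h C_h$. The game $G-C$ is obtained by deleting these actions and everything below them. An information set \emph{vanishes} if all its nodes are deleted. A profile of $G$ \emph{extends} a profile of $G-C$ if the two agree at the surviving information sets; in particular, it gives $C$ probability zero. By perfect recall, every information set of player~2 that follows a vanished information set of player~2 also vanishes. Likewise, each information set of player~1 lies either entirely at or below one $I_h$, or entirely outside all these subtrees.

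We write a behavioral strategy of player~2 as $(\sigma,\tau)$, where $\sigma$ is a strategy in $G-C$ and $\tau$ specifies play at the vanished information sets. Suppose player~1 takes the actions leading to $I_h$. Let $\pi_h(\sigma)$ be the probability of reaching $I_h$. Let $V_h(a;\sigma,\tau)$ be the contribution of the paths through $I_h$ to player~1's expected payoff when player~1 chooses $a$ there and continues optimally. For $a\notin C_h$ this does not depend on $\tau$, and we put
\[
W_h(\sigma)=\max_{a\notin C_h}V_h(a;\sigma,\tau).
\]

\section{Dispensable actions}
\label{se:dispensable}

Our examples use a generalization of All In or Fold that we call a \emph{one-raise game}. The blinds are $\frac12$ and $1$. Chance deals private hands $h$ and $j$ from a finite joint distribution. Player~1 either folds, receiving $-\frac12$, or puts in a total of $s\ge1$ chosen from a finite set of sizes. Player~2 sees $s$ and folds or calls. Player~1 then receives $1$ or, in expectation, $s\,d(h,j)$, respectively. Here $d(h,j)\in[-1,1]$ is the probability of winning the showdown minus the probability of losing it. All In or Fold is the case of a single size, equal to the stack.

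Suppose the sizes are $2$ and $8$, player~2 has only one hand, and player~1 holds either a sure winner or a sure loser. Raising to $2$ is the winner's unique best action if player~2 calls only the raise. It is the loser's unique best action if player~2 calls only the all-in bet. Thus it is not dominated for either hand. Now let player~2 call the all-in bet with probability $q$, and answer the raise by calling with probability $q'=\min(3q,\frac12)$. The raise then earns
\[
1+q'\le 1+7q \quad\text{for the winner},\qquad
1-3q'=\max(1-9q,-\tfrac12)\quad\text{for the loser}.
\]
Neither hand gains from having the raise. The argument requires deleting the raise for both hands at once, since otherwise player~2's information set survives and $q'$ is not ours to choose.

A first attempt to capture this example is to compare values.

\begin{candidatedefinition}
\label{cd:value}
The set $C$ can be removed if $G$ and $G-C$ have the same value when regarded as zero-sum games with player~1's payoffs.
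\end{candidatedefinition}

This condition does not imply safety. In the zero-sum matrix game with rows $(0,0)$ and $(1,-1)$, the second row is unused in every equilibrium, and deleting it preserves the value. Yet the first row and first column form an equilibrium of the reduced game that does not extend. We therefore quantify over all of the opponent's strategies in the reduced game.

\begin{definition}
\label{de:dispensable}
For $\epsilon\ge0$, the set $C$ is \emph{$\epsilon$-dispensable} if for every $\sigma$ there is a $\tau$ such that
\[
V_h(c;\sigma,\tau)\le W_h(\sigma)+\epsilon\,\pi_h(\sigma)
\qquad\text{for all $h$ and all $c\in C_h$.}
\]
The \emph{cost} of $C$ is the least such $\epsilon$, which exists by compactness. The set is \emph{dispensable} if its cost is zero.
\end{definition}

A strictly or weakly dominated action satisfies the inequality with $\epsilon=0$ for every $\tau$, so it is dispensable. Proposition~\ref{pr:safe} shows that dispensable sets can be removed safely, and Proposition~\ref{pr:converse} gives the converse.

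\begin{proposition}
\label{pr:safe}
If $C$ is $\epsilon$-dispensable, then every Nash equilibrium of $G-C$ extends to an $\epsilon$-equilibrium of $G$.
\end{proposition}

\begin{proof}
Let $\sigma$ be player~2's equilibrium strategy. Extend it by the $\tau$ of Definition~\ref{de:dispensable}, and extend player~1's strategy arbitrarily. Since $C$ is never played, the equilibrium payoffs and the payoffs of all deviations by player~2 are unchanged.

Consider a pure deviation by player~1. At each $I_h$ that it plays toward and at which it chooses an action in $C_h$, substitute the action and continuation that attain $W_h(\sigma)$. These substitutions affect disjoint sets of information sets and of paths. Each lowers the payoff by at most $\epsilon\pi_h(\sigma)$, and the numbers $\pi_h(\sigma)$ involved are probabilities of disjoint events. The result is a strategy of $G-C$, so it earns at most the equilibrium payoff. Hence the deviation gains at most $\epsilon$.
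\end{proof}

Call $G'$ a \emph{variant} of $G$ if it differs only in player~2's payoffs and in player~1's payoffs at leaves that are not below the decision point. Passing to a variant affects neither dominance nor dispensability at that point.

\begin{proposition}
\label{pr:converse}
If $C$ is not dispensable, then for some variant $G'$ there is a Nash equilibrium of $G'-C$ that does not extend to a Nash equilibrium of $G'$.
\end{proposition}

\begin{proof}
Choose $\sigma$ for which no $\tau$ satisfies Definition~\ref{de:dispensable} with $\epsilon=0$, and a pure strategy $s_1$ leading to every $I_h$. Make player~2's payoff constant. At a leaf not below the decision point, pay player~1 zero if all of player~1's actions on the path agree with $s_1$, and $-L$ otherwise.

Let $s_1^*$ follow $s_1$ outside the subtrees and attain $W_h(\sigma)$ at each $I_h$. It earns $\sum_h W_h(\sigma)$ against $\sigma$. A pure strategy that departs from $s_1$ at an outside node reached with positive probability receives $-L$ with positive probability. There are finitely many pure strategies, so for large $L$ all such strategies are worse than $s_1^*$. Every other pure strategy of $G'-C$ earns at most $\sum_h W_h(\sigma)$. Thus $(s_1^*,\sigma)$ is an equilibrium of $G'-C$. In any extension, $V_h(c;\sigma,\tau)>W_h(\sigma)$ for some $h$ and $c\in C_h$, which gives player~1 a profitable deviation.
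\end{proof}

Together the two propositions prove the following.

\begin{theorem}
\label{th:exact}
A set $C$ of actions at a decision point of a two-player perfect-recall game is dispensable if and only if its removal is safe in every variant of the game.
\end{theorem}

At the first decision of a poker game, the cost also has a purely zero-sum meaning. Suppose the root is a chance node whose children are the nodes of $I_1,\dots,I_n$, with each $\pi_h>0$. Suppose also that player~2 observes whether an action of $C$ was taken. For a distribution $\lambda$ on $\{1,\dots,n\}$, let $G_\lambda$ be the zero-sum game with player~1's payoffs in which $I_h$ has probability $\lambda_h$ and the conditional probabilities within $I_h$ are unchanged. Let $G_\lambda^C$ be this game with player~1 required to choose from $C$. Candidate Definition~\ref{cd:value} becomes correct when it is imposed for every $\lambda$.

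\begin{proposition}
\label{pr:value}
In this setting the following are equivalent for $\epsilon\ge0$:
\begin{enumerate}
\item[(a)] $C$ is $\epsilon$-dispensable;
\item[(b)] $\val(G_\lambda)\le\val(G_\lambda-C)+\epsilon$ for every $\lambda$;
\item[(c)] $\val(G^C_\lambda)\le\val(G_\lambda-C)+\epsilon$ for every $\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $w_h(\sigma)=W_h(\sigma)/\pi_h$ and $v_h(\tau)=\max_{c\in C_h}V_h(c;\sigma,\tau)/\pi_h$. The latter does not depend on $\sigma$, and is convex in the realization plan of $\tau$. We have $\val(G_\lambda-C)=\min_\sigma\lambda\cdot w(\sigma)$ and $\val(G^C_\lambda)=\min_\tau\lambda\cdot v(\tau)$.

Given (a), extend an optimal $\sigma$ for $G_\lambda-C$ as in Definition~\ref{de:dispensable}. This proves (b). Restricting player~1 cannot increase the value, so (b) implies (c). Given (c) and any $\sigma$, the minimax theorem yields
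\[
\min_\tau\max_h\bigl(v_h(\tau)-w_h(\sigma)\bigr)
=\max_\lambda\bigl(\val(G^C_\lambda)-\lambda\cdot w(\sigma)\bigr)\le\epsilon,
\]
which is (a).
\end{proof}

\section{Identifying dispensable actions in two-player games}
\label{se:algorithm}

We first test a single action $c$ at an information set $I=I_1$, assuming that player~1 does not move again after $c$. Further moves after the other actions are allowed. Let $\mathbf{F}\mathbf{y}=\mathbf{f}$, $\mathbf{y}\ge\mathbf{0}$ describe player~2's realization plans in $G-\{c\}$. Let $\mathbf{E}\mathbf{x}=\mathbf{e}$, $\mathbf{x}\ge\mathbf{0}$ describe player~1's plans from $I$ onward in that game. With $\mathbf{A}$ the corresponding block of the sequence-form payoff matrix, $W_1(\sigma)=\max_{\mathbf{x}}\mathbf{x}^T\mathbf{A}\mathbf{y}$. The reach probability is a linear function $\boldsymbol{\pi}^T\mathbf{y}$.

Let $\mathbf{a}$ be the row of the payoff matrix of $G$ for the sequence ending in $c$. Working upward through player~2's sequences $t$, define
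\[
\tilde a_t=a_t+\sum_{J}\ \min_{b\text{ at }J}\tilde a_{tb},
\]
where $J$ ranges over the vanished information sets whose preceding sequence is $t$. Then restrict $\tilde{\mathbf{a}}$ to the surviving sequences. Since all of player~2's information sets after a vanished one also vanish, backward induction gives $\min_\tau V_1(c;\sigma,\tau)=\tilde{\mathbf{a}}^T\mathbf{y}$. Thus $c$ is $\epsilon$-dispensable exactly when
\[
\min_{\mathbf{y}}\max_{\mathbf{x}}\ (\mathbf{A}^T\mathbf{x}-\tilde{\mathbf{a}}+\epsilon\boldsymbol{\pi})^T\mathbf{y}\ge0.
\]
We exchange the minimum and maximum and, as in~\cite{G25}, dualize the minimization over $\mathbf{y}$. The cost of $c$ is therefore the optimal value of
\begin{equation}
\label{eq:lp}
\begin{aligned}
\min_{\mathbf{x},\mathbf{q},\epsilon}\quad&\epsilon\\
\text{s.t.}\quad&\mathbf{F}^T\mathbf{q}\le\mathbf{A}^T\mathbf{x}-\tilde{\mathbf{a}}+\epsilon\boldsymbol{\pi},\qquad \mathbf{f}^T\mathbf{q}\ge0,\\
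&\mathbf{E}\mathbf{x}=\mathbf{e},\qquad\mathbf{x}\ge\mathbf{0},\qquad\epsilon\ge0.
\end{aligned}
\end{equation}

The main difference from the dominance test is that $\tilde{\mathbf{a}}$ replaces $\mathbf{a}$. For example, suppose player~2 observes the action and selects player~1's payoff from $\{0,3\}$ after $c$, and from $\{1,2\}$ after the only alternative. Then $c$ is dispensable but not dominated. Each removal shrinks the tree, so iterating the test for both players requires polynomially many programs. Applying Proposition~\ref{pr:safe} to the removals in reverse order gives the following.

\begin{theorem}
\label{th:lp}
In a two-player perfect-recall game with rational data, the cost of a single action after which the acting player does not move again can be computed in polynomial time. Iterated removal of dispensable actions of this kind is safe and takes polynomial time.
\end{theorem}

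Removing a bet for all hands at once is harder, because one response must work against all of them.

\begin{theorem}
\label{th:hard}
Deciding whether a set of actions at a decision point of a two-player perfect-recall game with rational data is dispensable is coNP-complete. It is coNP-hard for one-raise games with independent uniform hands and sizes $2$ and $8$, where $C$ consists of the raise to $2$ for every hand and the table $d$ is the input.
\end{theorem}

\begin{proof}
By linear programming duality, the conditions $W_h(\sigma)\le w_h$ form a linear system of polynomial size in $\mathbf{y}$, $\mathbf{w}$ and auxiliary variables. We may bound $\mathbf{w}$ and the auxiliary variables by the largest absolute payoff, since the true best-response values satisfy this bound. This gives a polytope. Let $Q$ be the set of pairs $(\mathbf{y},\mathbf{w})$ such that some extension of $\mathbf{y}$ has $V_h(c;\sigma,\tau)\le w_h$ for all $h$ and $c\in C_h$. The set $Q$ is convex, and membership in it is decided by a linear program. Now $C$ fails to be dispensable exactly when some point of the polytope projects outside $Q$. In that case some vertex does, and this vertex is a certificate of polynomial size.

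For hardness we reduce from unweighted \textsc{Max Cut}~\cite{GJS}. Given a graph with vertices $1,\dots,N$, edge set $E$ and target $1\le K\le N^2$, define for $\xi=(\xi_0,\dots,\xi_N)$
\begin{align*}
\Phi(\xi)&=\sum_{uv\in E}|\xi_u-\xi_v|+(2N^2-2K+1)|\xi_0|-N\sum_{u=1}^N\bigl(|\xi_u-\xi_0|+|\xi_u+\xi_0|\bigr)\\
&=\sum_{uv\in E}|\xi_u-\xi_v|-(2K-1)|\xi_0|-2N\sum_{u=1}^N\bigl(|\xi_u|-|\xi_0|\bigr)^+.
\end{align*}
A cut of size at least $K$ gives a vector with entries $\pm1$ and $\Phi>0$. Suppose there is no such cut. Clipping every $\xi_u$ to $[-|\xi_0|,|\xi_0|]$ does not decrease $\Phi$, because all degrees are less than $N$. After clipping, the edge sum is at most $2(K-1)|\xi_0|$ by convexity. Hence $\Phi\le0$ everywhere.

The first line expresses $\Phi/(2N^2)$ as a sum of terms $\pm|\ell(\xi)|$, where each $\ell$ is a linear form with coefficients in $[-1,1]$. Player~1's hands are the $2N+2$ signed unit vectors of $\mathbb{R}^{N+1}$. For each term $+|\ell|$, give player~2 three hands, with $d(h,j)$ equal to
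\[
\tfrac18+\tfrac1{16}\ell(h),\qquad \tfrac18-\tfrac1{16}\ell(h),\qquad -\tfrac14.
\]
For each term $-|\ell|$, give player~2 two hands, with $d(h,j)=\frac12\pm\frac14\ell(h)$.

Whatever player~2 does, betting $8$ earns on average at least $\frac13(1+\frac12-2)=-\frac16$ against each triple, and at least $1$ against each pair. Folding is therefore never a best response. Put $d_j=\sum_h\lambda_h d(h,j)$. Then $\val(G^C_\lambda)-\val(G_\lambda-C)$ is the average over $j$ of $g(d_j)$, where
\[
g(t)=\min(1,2t)-\min(1,8t)=
\begin{cases}
-6t,&t\le\frac18,\\
2t-1,&\frac18\le t\le\frac12,\\
0,&t\ge\frac12.
\end{cases}
\]
Let $\xi=\sum_h\lambda_h h$. The values of $g$ sum to $\frac12|\ell(\xi)|$ over a triple and to $-\frac12|\ell(\xi)|$ over a pair, so the average is a positive multiple of $\Phi(\xi)$. As $\lambda$ varies, $\xi$ covers a neighborhood of the origin, and $\Phi$ is positively homogeneous. By Proposition~\ref{pr:value}, $C$ is dispensable if and only if there is no cut of size at least $K$.
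\end{proof}

\section{Bet sizes in no-limit poker}
\label{se:poker}

Although the cost of removing a bet is hard to compute in general, its worst case over natural classes of poker games can be found exactly.

A \emph{ranked game} is played as follows. The private hands are real numbers, drawn independently from two finite distributions with disjoint supports. The first mover has committed $P-1$ chips and the other player has committed $1$, where $P\in(1,2]$ is the initial pot. A player whose opponent has committed $y$ has three options:
\begin{itemize}
\item \emph{Fold}, ending the game.
\item \emph{Call} (or check), bringing their own commitment to $y$. We regard this as size $1$.
\item \emph{Raise}, bringing their own commitment to $ry$, for a size $r$ in a finite set $R\subset(1,\infty)$. This is a bet of $(r-1)/2$ times the pot.
\end{itemize}
There is a fixed number of betting rounds, each opened by a fixed player, and no further cards are dealt. A call ends the round unless it is the round's first action. Each player has a fixed limit on their own number of raises per round, and the stacks cover every sequence of raises. The player who folds, or who has the lower hand after the last round, pays their commitment to the other. With one round and $P=2$, this models the river with deep stacks and without card removal or ties.

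A \emph{menu} is a nonempty proper subset $M$ of $R$. For $r\in R\setminus M$, let $a<r<b$ be the neighbors of $r$ in $M\cup\{1,\infty\}$, and put
\[
\eta(r)=\frac{(r-a)(b-r)}{r(1+a)(1+b)},\qquad
\gamma(r)=1+\frac{(r-a)(b-r)}{ab(1+r)}.
\]
When $b=\infty$, these formulas denote their limits.

A \emph{plan} $z$ of player~2 at a node of the public betting tree consists of a \emph{range}, which assigns a nonnegative weight to each hand, and a way of playing each hand from that node onward. Its \emph{mass} $|z|$ is the total weight. We represent $z$ by the hands' realization plans multiplied by their weights, so nonnegative combinations of plans are plans. If player~1 has committed $x$, the \emph{gain} $\Gamma_h(z)$ of hand $h$ is the weighted payoff of a best response to $z$, plus $x|z|$. At the root, this is the hand's advantage over forfeiting its initial commitment.

We use four facts. First, $\Gamma_h\ge0$, since player~1 can fold at the next turn. Second, $\Gamma_h$ is a maximum of linear functions of $z$, and hence sublinear. Third, $\Gamma_h(z)$ is nondecreasing in $h$, since a higher hand can imitate a lower one. Fourth, suppose a range has the same mass as that of $z$ and stochastically dominates it. Then player~2 can couple each hand with a weakly lower hand and play as that hand does under $z$, and no gain increases.

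It is convenient to give player~2 an extra chance to fold after any call by player~1 that ends a round. This cannot help player~2, who loses no more by folding at the next turn or, if there is none, by going to the showdown.

Now fix a decision of player~1, and scale the stakes so that player~2 has committed $1$. Let $p$ be the pot and $m$ the mass of player~2's range. The \emph{continuation} $T_s$ is the subtree following size $s$, with player~2's immediate fold deleted and all stakes divided by $s$. An \emph{answer} to $s$ is a plan $z$ in $T_s$ whose range is at most the current range; the remaining weight folds. Against this answer, the gain of choosing $s$ is
\begin{equation}
\label{eq:gain}
(p-1)m+(m-|z|)+s\bigl(\Gamma_h(z)-|z|\bigr)=pm-(1+s)|z|+s\,\Gamma_h(z).
\end{equation}

The trees $T_s$ with $s>1$ are all the same tree $T$. Moreover, a plan in $T_1$ gives a plan in $T$ with the same range and no larger gains. Indeed, if the call ends the round, then $T_1$ is the branch of $T$ in which player~2 calls. If it opens the round, then $T$ is $T_1$ with some raises of player~1 deleted.

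The key step is that player~2 can shed excess mass at a guaranteed rate against all hands simultaneously, however complicated the later betting is.

\begin{proposition}
\label{pr:trim}
Let $z$ be a plan in a continuation $T_s$ of a ranked game, and let $0\le\delta\le|z|$. There is a plan $z'$ in $T_s$, whose range is that of $z$ with its lowest $\delta$ units of mass removed, such that $\Gamma_h(z')\le(\Gamma_h(z)-2\delta)^+$ for every $h$.
\end{proposition}

\begin{proof}
Call this \emph{trimming} by $\delta$. We prove the claim at every node of $T_s$ by induction from the leaves, in the form
\[
\Gamma_h(z')\le\bigl(\Gamma_h(z)-(1+x)\delta\bigr)^+,
\]
where $x$ is player~1's commitment. At the root $x=1$.

At a leaf, player~2 has committed some $y\ge1$. The gain is $0$ if player~1 has folded, and $(x+y)|z|$ if player~2 has folded. At a showdown it is $x+y$ times the mass of the hands below $h$. The claim holds in all three cases.

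At a node of player~1, let child $i$ have commitment $x_i\ge x$ and plan $z_i$. Then
\[
\Gamma_h(z)=\max_i\bigl[\Gamma_h(z_i)-(x_i-x)|z|\bigr].
\]
Trim every child by $\delta$. The new ranges coincide, so the trimmed plans form a plan at the node. The $i$th term becomes at most
\[
\bigl(\Gamma_h(z_i)-(1+x_i)\delta\bigr)^+-(x_i-x)(|z|-\delta)
\le\bigl(\Gamma_h(z_i)-(x_i-x)|z|-(1+x)\delta\bigr)^+,
\]
as required.

At a node of player~2, the range is divided among the children and $\Gamma_h(z)=\sum_i\Gamma_h(z_i)$. Let $\mathbf{g}_h$ have coordinates $g_{h,i}=\Gamma_h(z_i)/(1+x)$. These vectors are nonnegative and coordinatewise nondecreasing in $h$. Hence there is a continuous, coordinatewise nondecreasing path that starts at $\mathbf{0}$, passes through every $\mathbf{g}_h$, and ends above the vector $(|z_i|)_i$. Choose a point $\mathbf{q}$ on it with $\sum_i\min(q_i,|z_i|)=\delta$, and trim child $i$ by $\delta_i=\min(q_i,|z_i|)$.

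Every $\mathbf{g}_h$ is comparable with $\mathbf{q}$. If $\mathbf{g}_h\ge\mathbf{q}$, the total gain falls by at least $(1+x)\delta$. If $\mathbf{g}_h\le\mathbf{q}$, each child has either $\delta_i\ge g_{h,i}$ or no mass left, so the total gain becomes zero. The combined range that remains is a part of the original range with mass $|z|-\delta$. The highest such part stochastically dominates it, so the fourth fact supplies $z'$.
\end{proof}

We next construct answers to omitted sizes. In the following statement, the sizes available at later decisions are either $M$ throughout or $R$ throughout.

\begin{proposition}
\label{pr:answer}
Fix a plan of player~2 at a decision where player~1 may raise with the sizes in $M$, and let $G_h$ be the gain of hand $h$. There is a $\beta\in[0,pm]$ such that $H_h=G_h-pm+\beta$ is nonnegative and the following hold, with each inequality valid for all $h$.
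\begin{enumerate}
\item[(a)] Each $s\in M\cup\{1\}$ has an answer $z_s$ with $(1+s)|z_s|=\beta$ and $s\Gamma_h(z_s)\le H_h$.
\item[(b)] Each $r\in R\setminus M$ has an answer $z$ with $(1+r)|z|=(1-\eta(r))\beta$ and $r\Gamma_h(z)\le H_h$.
\item[(c)] Each $r\in R\setminus M$ has an answer $z$ with $(1+r)|z|=\beta$ and $r\Gamma_h(z)\le\gamma(r)H_h$.
\end{enumerate}
If player~1 may not raise, the statement holds with only part (a), for $s=1$.
\end{proposition}

\begin{proof}
Let $\bar z_s$ be the given answers, and put $\beta=\min\{pm,\ \min_s(1+s)|\bar z_s|\}$. By~\eqref{eq:gain} and nonnegativity of gains, $G_h\ge pm-\beta$. Trim $\bar z_s$ by $\delta=|\bar z_s|-\beta/(1+s)$ to obtain $z_s$. Since $2s\ge1+s$,
\[
s\Gamma_h(z_s)\le\bigl(s\Gamma_h(\bar z_s)-(1+s)|\bar z_s|+\beta\bigr)^+\le H_h.
\]
This proves (a).

Regard $z_a$ and $z_b$ as plans in $T$. If $\theta_a,\theta_b\ge0$ and $\theta_a+\theta_b\le1$, then $z=\theta_az_a+\theta_bz_b$ is an answer to $r$ with
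\[
|z|=\Bigl(\frac{\theta_a}{1+a}+\frac{\theta_b}{1+b}\Bigr)\beta,\qquad
\Gamma_h(z)\le\Bigl(\frac{\theta_a}{a}+\frac{\theta_b}{b}\Bigr)H_h.
\]
For finite $b$, write $r=ta+(1-t)b$. For $i\in\{0,1\}$ we have
\[
\frac{t}{i+a}+\frac{1-t}{i+b}=\frac1{i+r}+\frac{(r-a)(b-r)}{(i+a)(i+b)(i+r)}.
\]
The weights $\theta_a=ta/r$ and $\theta_b=(1-t)b/r$ give (b), by the identity with $i=1$. The pseudo-harmonic weights~\cite{GaS}, $\theta_a=t(1+a)/(1+r)$ and $\theta_b=(1-t)(1+b)/(1+r)$, give (c), by the identity with $i=0$. If $b=\infty$, omit $z_b$ and take $\theta_a=a/r$ for (b) and $\theta_a=(1+a)/(1+r)$ for (c).
\end{proof}

\begin{theorem}
\label{th:opening}
In a ranked game with initial pot $P$, removing the opening raises outside a menu $M$ has cost at most $P\max_{r\in R\setminus M}\eta(r)$. For all $P$, $R$ and $M$, some ranked game in which each player moves at most once attains this bound. Among menus of $k\ge1$ sizes, the supremum of the cost over all $R\supset M$ and all ranked games with pot $P$ has minimum
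\[
P\sin^2\frac{\pi}{4k+4},
\]
attained only by the sizes $\tan^2\bigl(\frac\pi4+\frac{i\pi}{4k+4}\bigr)$ for $i=1,\dots,k$.
\end{theorem}

\begin{proof}
At the opening decision, $m=1$ and $p=P$. Keep the given answers to the retained sizes, and answer each removed size $r$ as in Proposition~\ref{pr:answer}(b). By~\eqref{eq:gain}, its gain is at most $G_h+\eta(r)\beta\le G_h+P\eta(r)$.

For the lower bound, fix $r\in R\setminus M$. Take one round in which only the first mover, player~1, may raise. Player~1 has a low hand that always loses, and a high hand that loses with probability $u=P/((1+a)(1+b))$, where $u=0$ if $b=\infty$. Against each retained size $s$, including $s=1$, let player~2 continue with the highest $P/(1+s)$ units of mass. The low hand then has gain zero. The high hand gains $f(s)^+$ from size $s$, where
\[
f(s)=2s\Bigl(\frac P{1+s}-u\Bigr).
\]
For finite $b$ this function is concave with $f(a)=f(b)$, and for $b=\infty$ it is increasing. In both cases the high hand's gain is $f(a)=2Pab/((1+a)(1+b))$, read as a limit if $b=\infty$.

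Suppose an answer to $r$ with mass $q$ improves neither hand's gain by more than $\epsilon$. Then
\[
P-(1+r)q\le\epsilon,\qquad P-(1+r)q+2r(q-u)\le f(a)+\epsilon.
\]
Adding these with weights $(r-1)/(2r)$ and $(r+1)/(2r)$ eliminates $q$ and gives
\[
\epsilon\ge P-(1+r)u-\frac{1+r}{2r}f(a)=P\eta(r).
\]

Finally, put $\phi_s=\arctan\sqrt s$. The maximum of $(r-a)(b-r)/r$ is $(\sqrt b-\sqrt a)^2$, attained at $r=\sqrt{ab}$. Therefore
\[
\sup_{a<r<b}\eta(r)=\frac{(\sqrt b-\sqrt a)^2}{(1+a)(1+b)}=\sin^2(\phi_b-\phi_a).
\]
For $b=\infty$ the supremum is $1/(1+a)=\sin^2(\frac\pi2-\phi_a)$. The $k$ angles of a menu divide $[\frac\pi4,\frac\pi2]$ into $k+1$ intervals, and the longest is shortest exactly when all are equal.
\end{proof}

Table~\ref{ta:menus} lists some optimal menus. The theorem also evaluates menus used in practice. The opening river bets of Libratus, apart from all-in, are $\frac14,\frac12,1,2,4$ and $8$ times the pot~\cite{FS}. Their angles are nearly equally spaced. In any ranked game with bets of at most eight pots, this menu costs at most $(\sqrt5-\sqrt3)^2/24<1.06\%$ of the pot.

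\begin{table}[!ht]
\centering
\caption{Optimal opening menus for ranked games, rounded from the formulas of Theorem~\ref{th:opening}.}
\label{ta:menus}
\begin{tabular}{c|l|c}
$k$&Bets as multiples of the pot&Worst-case cost (\% of pot)\\ \hline
1&2.41&14.64\\
2&1,\ 6.46&6.70\\
3&0.62,\ 2.41,\ 12.14&3.81\\
4&0.45,\ 1.43,\ 4.24,\ 19.43&2.45\\
7&0.24,\ 0.62,\ 1.25,\ 2.41,\ 4.93,\ 12.14,\ 51.04&0.96
\end{tabular}
\end{table}

Next we restrict every decision. Adding up costs would charge a fraction of each later pot, and later pots can be arbitrarily large. We use the multiplicative bound of Proposition~\ref{pr:answer}(c) instead. The construction also trims the answers to retained sizes, so the resulting strategy need not be an extension in the sense of Section~\ref{se:efg}.

\begin{theorem}
\label{th:all}
Consider a ranked game with initial pot $P$ in which each player has at most $D$ opportunities to raise on any path. Let the reduced game allow only the sizes in $M$ at every decision, and let $\gamma=\max_{r\in R\setminus M}\gamma(r)$.
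\begin{enumerate}
\item[(a)] Every strategy in the reduced game has a translation to the full game against which the gain of each opposing hand is at most $\gamma^D$ times its gain in the reduced game.
\item[(b)] The translations of an equilibrium form a $(\gamma^D-1)P$-equilibrium of the full game.
\item[(c)] Let $\alpha=\ln(1+\sqrt2)/(k+1)$ and $M=\{1/\sinh^2(i\alpha):1\le i\le k\}$. For every $R\supset M$,
\[
\gamma^D\le\cosh^{2D}\alpha\le\exp\bigl(0.78\,D/(k+1)^2\bigr).
\]
For this menu, no factor smaller than $\cosh^{2D}\alpha$ makes (a) true for all such games and all $R\supset M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call the owner of the strategy player~2, whichever seat that is. The translation will itself raise only with sizes in $M$. We show by induction on height that every plan in a reduced subtree or continuation has a translation with the same range whose gains are larger by a factor of at most $\gamma^{D'}$. Here $D'$ is the largest number of raising opportunities left to player~1 on a path.

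At a leaf nothing changes. At a node of player~2 we translate the children separately and add the gains. At a node where player~1 may raise, parts (a) and (c) of Proposition~\ref{pr:answer} give every $s\in R\cup\{1\}$ an answer $z$ in the reduced continuation with $(1+s)|z|=\beta$ and $s\Gamma_h(z)\le\gamma H_h$. Translate these answers by induction. By~\eqref{eq:gain}, every size then has gain at most
\[
pm-\beta+\gamma^{D'}H_h\le\gamma^{D'}G_h,
\]
because $pm-\beta\ge0$. Folding has gain zero. At a node where player~1 may not raise, the same argument applies with $s=1$ alone and introduces no new factor of $\gamma$. This proves (a).

Under any profile, the two expected payoffs plus the initial commitments sum to $P$. At an equilibrium of the reduced game, the two expected best-response gains therefore sum to $P$. After translation they sum to at most $\gamma^DP$. The players' nonnegative incentives to deviate thus sum to at most $(\gamma^D-1)P$, proving (b).

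For (c), the maximum of $(r-a)(b-r)/(1+r)$ is $(\sqrt{1+b}-\sqrt{1+a})^2$. Since $\sinh((k+1)\alpha)=1$, neighbors in $M\cup\{1,\infty\}$ satisfy $1/a=\sinh^2((i+1)\alpha)$ and $1/b=\sinh^2(i\alpha)$ for some $0\le i\le k$. Hence
\[
\gamma(r)\le1+\Bigl(\sqrt{\tfrac1a}\sqrt{1+\tfrac1b}-\sqrt{\tfrac1b}\sqrt{1+\tfrac1a}\Bigr)^2
=1+\sinh^2\alpha=\cosh^2\alpha\le e^{\alpha^2}.
\]

To see that the factor is sharp, take $P=2$ and $D$ rounds. Player~1 opens each round and may raise once in it, and player~2 may not raise. Player~1 has one hand above and one below player~2's only hand. Put $\rho(s)=2s/(1+s)$ and $a=\max M$. If player~2 continues with probability $2/(1+s)$ against each size $s$, then by~\eqref{eq:gain} the gains in the reduced game are $2\rho(a)^D$ and $0$.

Now add a size $r>a$, and write $\rho=\rho(r)$. We claim that with $i$ rounds left, the gains $U$ and $L$ of the high and low hands against any plan of mass $m$ satisfy $U+(\rho^i-1)L\ge2\rho^im$. This is immediate for $i=0$. If the answer to $r$ has mass $m'$ and gains $U',L'$, then~\eqref{eq:gain}, $L'\ge0$ and induction give
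\[
U+(\rho^i-1)L\ge\rho^i\bigl(2m-(1+r)m'\bigr)+r\bigl(U'+(\rho^{i-1}-1)L'\bigr)\ge2\rho^im.
\]
A translation must keep $L=0$, so it multiplies the high hand's gain by at least $(\rho(r)/\rho(a))^D$. As $r\to\infty$, this tends to $(1+1/a)^D=\cosh^{2D}\alpha$.
\end{proof}

Finally, we return to one-raise games with arbitrary deals and winning probabilities, which include those of Texas Hold'em before the flop. Here the worst-case cost is of first order in the spacing of the menu.

\begin{theorem}
\label{th:general}
Over all one-raise games with sizes $R\cup\{1\}$, the largest cost of removing the sizes in $R\setminus M$ is $\max_{r\in R\setminus M}\kappa(r)$, where
\[
\kappa(r)=\frac{(r-a)(b-r)}{r(b-a)+r-a},
\]
and $\kappa(r)=1-a/r$ if $b=\infty$. If $M$ and $R$ are required to lie in $(1,S]$, the best menu of $k$ sizes has worst-case cost between $\frac12\tanh\frac{\ln S}{4k+4}$ and $\tanh\frac{\ln S}{4k}$.
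\end{theorem}

\begin{proof}
Different sizes are answered at different information sets, so we may assume $R=M\cup\{r\}$ and apply Proposition~\ref{pr:value}(c). If player~1 must use size $s$ in $G_\lambda$, the value is $\mathbb{E}\min(1,s\bar d)$, where $\bar d$ is the expectation of $d$ given player~2's hand. Put $\nu=1-a/r$ and $t=(b-r)/(b-a+\nu)$. The function
\[
\psi(w)=\min(1,rw)-t\min(1,aw)-(1-t)\min(1,bw)
\]
is convex on $[-1,1/r]$ and nonincreasing on $[1/r,1]$. Also $\psi(-1)=\psi(1/r)=t\nu=\kappa(r)$. Hence
\[
\val(G^C_\lambda)-\val(G_\lambda-C)\le\mathbb{E}\,\psi(\bar d)\le\kappa(r).
\]
For $b=\infty$, use $\min(1,rw)-\min(1,aw)\le\nu$ instead.

For equality, give player~1 a single hand. Let player~2's hand give $d=-1$ with probability $q=\nu/(b-a+\nu)$, and $d=1/r$ otherwise. Size $s$ is then worth $f(s)=(1-q)\min(1,s/r)-qs$. This function is concave, with $f(r)=t$ and $f(a)=f(b)=ta/r>0$. Removing $r$ therefore lowers the value by $t\nu$. For $b=\infty$, taking $q=0$ gives a loss of $\nu$.

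For finite $b$, the denominator of $\kappa$ lies between $r(b-a)$ and $2r(b-a)$, and
\[
\max_{a<r<b}\frac{(r-a)(b-r)}{r(b-a)}=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}=\tanh\frac{\ln(b/a)}4.
\]
The menu $\{S^{i/k}:1\le i\le k\}$ gives the upper bound. Any menu divides $[1,S]$ into at most $k+1$ intervals, one of which has endpoint ratio at least $S^{1/(k+1)}$. This interval gives the lower bound; if it is the last one and $S\notin M$, we use $\kappa(S)=1-a/S\ge\tanh\frac{\ln(S/a)}4$.
\end{proof}

\section{Conclusion}
\label{se:conc}

Removing an action from a game tree can also remove the opponent's replies to it, and the freedom to choose those replies makes more removals safe than dominance detects. For two-player perfect-recall games, dispensability describes these removals exactly. It can be tested in polynomial time for a single action that ends the acting player's decisions, and testing it for a bet shared by many hands is coNP-complete. In ranked games the best $k$ opening sizes cost exactly $\sin^2\frac{\pi}{4k+4}$ of the pot in the worst case. The quadratic rate persists when all decisions are restricted, for any fixed number of raising opportunities.

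Our results on re-raises use the fact that continuations after different sizes are scaled copies of each other. This fails when a finite stack cuts off later bets, and we do not know whether the quadratic rate survives in that case. It also remains to determine the effect of ties and of the limited card removal found on the river, and the complexity of approximating the cost of a set of actions.

\begin{thebibliography}{99}

\bibitem{AM} R.~J. Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{BS} N.~Brown and T.~Sandholm. Safe and nested subgame solving for imperfect-information games. In \emph{NIPS}, 2017. arXiv:1705.02955.

\bibitem{BJB} N.~Burch, M.~Johanson, and M.~Bowling. Solving imperfect information games using decomposition. In \emph{AAAI}, 2014.

\bibitem{CA} B.~Chen and J.~Ankenman. \emph{The Mathematics of Poker}. ConJelCo, 2006.

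\bibitem{FS} G.~Farina and T.~Sandholm. Fast payoff matrix sparsification techniques for structured extensive-form games. arXiv:2112.03804, 2021.

\bibitem{G25} S.~Ganzfried. Dominated actions in imperfect-information games. arXiv:2504.09716, 2025.

\bibitem{GaS} S.~Ganzfried and T.~Sandholm. Action translation in extensive-form games with large action spaces: Axioms, paradoxes, and the pseudo-harmonic mapping. In \emph{IJCAI}, 2013.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1(3):237--267, 1976.

\bibitem{Gibson} R.~Gibson. \emph{Regret Minimization in Games and the Development of Champion Multiplayer Computer Poker-Playing Agents}. PhD thesis, University of Alberta, 2014.

\bibitem{GiS} A.~Gilpin and T.~Sandholm. Lossless abstraction of imperfect information games. \emph{Journal of the ACM}, 54(5), 2007.

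\bibitem{KMS} D.~Koller, N.~Megiddo, and B.~von Stengel. Fast algorithms for finding randomized strategies in game trees. In \emph{STOC}, 1994.

\bibitem{KS15} C.~Kroer and T.~Sandholm. Discretization of continuous action spaces in extensive-form games. In \emph{AAMAS}, 2015.

\bibitem{KS18} C.~Kroer and T.~Sandholm. A unified framework for extensive-form game abstraction with bounds. In \emph{NeurIPS}, 2018.

\bibitem{KA} A.~Kulmburg and M.~Althoff. On the co-NP-completeness of the zonotope containment problem. \emph{European Journal of Control}, 62, 2021.

\bibitem{Newman} D.~J. Newman. A model for ``real'' poker. \emph{Operations Research}, 7(5):557--560, 1959.

\bibitem{PZ} J.-P. Ponssard and S.~Zamir. Zero-sum sequential games with incomplete information. \emph{International Journal of Game Theory}, 2:99--107, 1973.

\bibitem{Spears} A.~Spears. Limit continuous poker: A variant of continuous poker with limited bet sizes. arXiv:2606.01390, 2026.

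\end{thebibliography}

\end{document}
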